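# The Lower Tail of the Largest Square Bicluster in a Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $n\times m$ matrix be generated by a fixed memoryless source whose largest symbol probability is $Q^{-1}$. Park and Szpankowski proved that, for polynomially related $n$ and $m$, the largest square submatrix with identical rows has area $(1\pm\varepsilon)\log_Q^2nm$ with probability $1-O(\log^6(nm)/nm)$. This error term comes from the lower tail. Assuming $\min\{n,m\}\ge\log^{25}nm$, we show that the lower tail is at most $\exp(-c\varepsilon^2nm)$. Under an explicit condition on $\varepsilon$ and the source, we find the exact constant in the exponent and describe the matrix conditioned on this event. The condition holds for every nonuniform source when $\varepsilon$ is small. For balanced bicliques in a random bipartite graph, it holds for every fixed edge probability and all $\varepsilon\le3/4$.

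**Keywords:** Random matrix, bicluster, biclique, large deviations, relative entropy.

## 1 Introduction

A bicluster in a data matrix is a set of rows that behave alike on a set of columns. In discretized gene expression data, for example, it is a group of genes that show one pattern under several conditions. To judge the size of an observed bicluster, one compares it with the largest bicluster in a random matrix (cf. Lonardi et al. (2004)). This calls for both the typical value and the tails of that random variable.

Let $W_{n,m}$ be the largest area of a square submatrix with identical rows in an $n\times m$ matrix of independent, identically distributed symbols. Let $Q^{-1}$ be the largest symbol probability. The main theorem of Park and Szpankowski (2005) states that, for polynomially related $n$ and $m$,
$$\Pr\{(1-\varepsilon)\log_Q^2nm\le W_{n,m}\le(1+\varepsilon)\log_Q^2nm\}=1-O\left(\frac{\log^6nm}{nm}\right).$$
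Their first moment argument bounds the upper tail by $\exp(-\Omega(\log^2nm))$, so the error term is due to the lower tail. Later work has refined the typical behavior. Sun and Nobel (2008) proved three-point concentration for all-ones submatrices, Doležal et al. (2017) treated inhomogeneous models, and Bodini (2026) counted maximal all-ones submatrices. Here we study the lower tail.

Two classical tools apply to it. The inequality of Janson (1990) gives an exponent of order at best $nm/\log^4nm$, because two random $a\times a$ submatrices intersect with probability about $a^4/nm$. The theorem of Kővári et al. (1954) gives an exponent of order $nm$, but when $n=m$ it does so only for sides below *half* the typical side. Its recent refinements by Mubayi (2026) and Person (2026) do not change this fraction. Sharp lower-tail rates are known in many problems where the forbidden subgraph is fixed (cf. Kozma and Samotij (2023); Jenssen et al. (2026); Kwan and Pham (2026)). In our problem its size grows with the matrix, and we know of no earlier determination of the rate.

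Our results hold for a fixed source and $\min\{n,m\}\ge\log^{25}nm$. We first prove that
$$\Pr\{W_{n,m}<(1-\varepsilon)\log_Q^2nm\}\le\exp(-c\varepsilon^2nm).$$
The order $nm$ is optimal whenever the event is nonempty, since each single matrix has probability $\exp(-O(nm))$. We then find the exact exponent under an explicit condition, which every nonuniform source satisfies for small $\varepsilon$. In that range, the cheapest way to avoid large biclusters is to imitate another memoryless source, obtained by capping the largest symbol probabilities.

The results also apply to the maximum balanced biclique of a random bipartite graph (cf. Dawande et al. (2001)). There we obtain the exact exponent for every fixed edge probability and all $\varepsilon\le3/4$. This covers the whole range of fixed $\varepsilon$ that the Kővári–Sós–Turán theorem misses. Cliques behave differently: $G(n,1/2)$ is $(a-1)$-partite with probability at least $2^{-n^2/(2a-2)}$, so excluding a clique of logarithmic size $a$ costs only $O(n^2/\log n)$ in the exponent.

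The proof has three ingredients.

- The first is an inequality in the spirit of Janson's, which we prove by a martingale change of measure.
- The second is a well-spread distribution on the submatrices of a weighted matrix. Its construction comes from dependent random choice (cf. Fox and Sudakov (2011)) and the entropy approach to Sidorenko's inequality (cf. Li and Szegedy (2011)).
- The third is a conditioning step that makes a large block of the matrix nearly independent. Conditioning to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). Berta et al. (2023) use it for exchangeable sequences, and Kozma and Samotij (2023) use it for lower tails. It suits our problem because passing to a block hardly changes the size of the largest bicluster.

Section 2 states the results, and Section 3 proves them.

## 2 Main Results

Fix an alphabet $\mathcal A$ of size $V\ge2$, a probability vector $p=(p_v)_{v\in\mathcal A}$ with positive entries, and a nonempty set $\mathcal B\subseteq\mathcal A$. The entries of the $n\times m$ matrix $M$ are independent with law $p$. A submatrix is *matching* if all its rows equal one string over $\mathcal B$. Let $W_{n,m}$ be the largest area of a square matching submatrix, or $0$ if there is none. The choice $\mathcal B=\mathcal A$ is the problem of Park and Szpankowski, and $|\mathcal B|=1$ is the biclique problem.

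Put $p_{\max}=\max_{v\in\mathcal B}p_v$ and $Q=1/p_{\max}$. Logarithms without a base are natural, and $D(\cdot\|\cdot)$ denotes relative entropy. Throughout, $nm$ is sufficiently large and
$$\min\{n,m\}\ge\log^{25}nm.\tag{1}$$
Constants, and the meaning of "sufficiently large", may depend on $p$, $\mathcal B$ and any parameter declared fixed.

For an integer $a\ge1$, the event $\{W_{n,m}<a^2\}$ says that no $a\times a$ submatrix is matching. Define
$$t=\log_Q\frac{nm}{a^2}-a,\qquad q=\left(\frac{a^2}{nm}\right)^{1/a}=p_{\max}Q^{-t/a}.\tag{2}$$
Informally, $t$ measures how far $a$ lies below the typical side, and $q$ is the symbol probability that would make $a$ typical.

**Theorem 2.1** *Assume (1). There are constants $c,c',t_0>0$, depending only on $p$ and $\mathcal B$, such that for every $a$ with $t\ge t_0$,*
$$\Pr\{W_{n,m}<a^2\}\le\exp\left(-c\,\frac{t^2nm}{\log^2nm}\right).$$
*In particular, for every fixed $0<\varepsilon<1$,*
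$$\Pr\{W_{n,m}<(1-\varepsilon)\log_Q^2nm\}\le\exp(-c'\varepsilon^2nm).$$

To describe the exact rate, set $q_0=1/V$ if $\mathcal B=\mathcal A$, and $q_0=0$ otherwise. Then $q_0<p_{\max}$ unless $\mathcal B=\mathcal A$ and $p$ is uniform. For $q_0\le s\le p_{\max}$, let
$$I(s)=\min\{D(\xi\|p):\ \xi\text{ a probability vector with }\xi_v\le s\text{ for all }v\in\mathcal B\}.$$
For $q_0<s<p_{\max}$, we shall see that the minimizer is the vector $r=r(s)$ given by
$$r_v=\min\{s,\theta p_v\}\quad(v\in\mathcal B),\qquad r_v=\theta p_v\quad(v\notin\mathcal B),\tag{3}$$
where $\theta>1$ is the unique number for which the sum is one. Define
$$\lambda_v=\log\frac{\theta p_v}{r_v},\qquad\lambda=\max_v\lambda_v=\log\frac{\theta p_{\max}}s,\qquad\zeta(s)=\frac{\log(1-s+se^\lambda)}{\lambda}.$$
These quantities are continuous in $s$. As $s\uparrow p_{\max}$, we have $\lambda\to0$ and $\zeta(s)\to p_{\max}$.

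**Theorem 2.2** *Assume (1) and fix $0<\eta<1$. There is a constant $t_0$ such that, uniformly over all $a$ with $t\ge t_0$ and $q\ge q_0+\eta$,*
$$-\log\Pr\{W_{n,m}<a^2\}\le nm\,I(q)\left(1+O(1/t)\right).\tag{4}$$
*If in addition $\min\{n,m\}^{-1/a}\ge\zeta(q)+\eta$, then*
$$-\log\Pr\{W_{n,m}<a^2\}=nm\,I(q)\left(1+O\left(\frac{\log t}{t}\right)\right).\tag{5}$$

For the event considered by Park and Szpankowski, this gives the following.

**Corollary 2.1** *Assume (1), fix $0<\varepsilon<1$, and let $s=p_{\max}^{1/\sqrt{1-\varepsilon}}$. If $s>q_0$ and $\zeta(s)<\sqrt s$, then*
$$\Pr\{W_{n,m}<(1-\varepsilon)\log_Q^2nm\}=\exp\big(-(I(s)+o(1))\,nm\big),\tag{6}$$
*and the law $\nu$ of $M$ conditioned on this event satisfies $D(\nu\|r(s)^{\otimes nm})=o(nm)$. The two hypotheses on $s$ hold in each of the following cases:*

*(i) $|\mathcal B|=1$ and $\varepsilon\le3/4$;*

*(ii) $\mathcal B=\mathcal A$, $p_{\max}\le(1+\sqrt V)\min_vp_v$, and $s>1/V$;*

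*(iii) $p_{\max}>q_0$ and $\varepsilon$ is sufficiently small.*

**Example 2.1** Take fair bits, $\mathcal B=\{1\}$ and $n=m$, and fix $1\le\gamma<2$. By case (i), the number of $n\times n$ binary matrices with no all-ones square of side $\lceil\gamma\log_2n\rceil$ is
$$\exp\big((H(4^{-1/\gamma})+o(1))\,n^2\big),$$
where $H(x)=-x\log x-(1-x)\log(1-x)$. For $\gamma=1$ this is $2^{(0.811\ldots+o(1))n^2}$.

**Remark:** We do not determine the exact rate outside the stated range. In particular, for a uniform source with $\mathcal B=\mathcal A$, only Theorem 2.1 applies. We do not claim that the condition on $\zeta$ is optimal, but removing all restrictions runs into open extremal problems. Let $n=m$.

- Suppose $\mathcal B=\mathcal A=\{0,1\}$ and $s<1/2$. Showing that the event in (6) is nonempty would improve the lower bound for bipartite Ramsey numbers exponentially (cf. Mubayi (2026)).
- Suppose $|\mathcal B|=1$. A $K_{a,a}$-free graph of density $\rho$ gives the lower bound $(1-p_{\max})^{(1-\rho)n^2}$ on the probability. If (6) held for a given $s$ and all $p_{\max}$ near $1$, it would force $\rho\le s+o(1)$. The Kővári–Sós–Turán bound is only $\sqrt s+o(1)$.

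## 3 Analysis

We use the standard properties of relative entropy: convexity, the chain rule, data processing, Pinsker's inequality and the Gibbs variational inequality. We also use the fact that a law $\nu$ supported on an event $\mathcal E$ satisfies $D(\nu\|\mu)\ge-\log\mu(\mathcal E)$, with equality for $\nu=\mu(\cdot\mid\mathcal E)$.

For a finite set $E$ and $x\in[0,1]^E$, let $\mu_x$ be the law of independent bits with means $x_e$. For $S\subseteq E$, write $x_S=\prod_{e\in S}x_e$.

### 3.1 Proof of Theorem 2.1

We prove three lemmas and combine them in Proposition 3.1, which serves for both theorems.

**Lemma 3.1** *Let $K,K'$ be independent random subsets of $E$ with law $\pi$, and let $S=K\cap K'$. Suppose that, for some $\kappa>0$,*
$$\Pr\{e\in K\}\le\kappa x_e\quad(e\in E),\qquad\Delta:=\mathbf E\left[\frac{|S|\,3^{\sqrt{|S|}}}{x_S}\,\mathbf 1_{|S|\ge2}\right]\le\frac\kappa2.$$
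*Let $\nu$ be a law on $\{0,1\}^E$ under which, almost surely, no set in the support of $\pi$ consists entirely of ones. Then $D(\nu\|\mu_x)\ge1/(32\kappa)$.*

**Proof.** Coordinates with $x_e=0$ belong to no set in the support of $\pi$, and by data processing we may discard them. Order $E$, let $X$ have law $\nu$, and put
$$h_e=\Pr\{X_e=1\mid X_f,\ f<e\},\qquad\delta_e=(1-h_e/x_e)_+.$$
The relative entropy of a bit of mean $h$ with respect to a bit of mean $x\ge h$ is at least $(x-h)^2/(2x)$. The chain rule therefore gives
$$D(\nu\|\mu_x)\ge\frac12\sum_ex_e\,\mathbf E\delta_e^2.\tag{7}$$

Call a random set $L\subseteq E$ *predictable* if, for each $e$, the event $\{e\in L\}$ is determined by $(X_f)_{f<e}$ and implies $h_e>0$. For such a set,
$$Z(L)=\prod_{e\in L}\frac{X_e}{h_e}$$
is the last value of a nonnegative martingale with mean one. For $K$ in the support of $\pi$, define
$$K^*=\Big\{e\in K:\sum_{f\in K,\,f\le e}\delta_f^2\le\frac14\Big\},\qquad K^*_{<e}=\{f\in K^*:f<e\}.$$
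These sets are predictable. If $K^*=K$, then $Z(K^*)=0$ by hypothesis. Otherwise $\sum_{e\in K}\delta_e^2>1/4$. In both cases,
$$\tfrac14Z(K^*)\le Z(K^*)\sum_{e\in K}\delta_e^2.$$
Take expectations, use the martingale property, and average over $K$. This yields
$$\frac14\le\sum_e\mathbf E[U_e\delta_e^2],\qquad\text{where }U_e=\sum_{K\ni e}\pi(K)Z(K^*_{<e}).\tag{8}$$
Note that $\mathbf EU_e=\Pr\{e\in K\}\le\kappa x_e$.

We now bound the variance of $U_e$. Fix $K,K'$ containing $e$, and put $L=K^*_{<e}$ and $L'=K'^*_{<e}$. Then
$$Z(L)Z(L')=Z(L\cup L')\prod_{f\in L\cap L'}h_f^{-1}.$$
For $f\in L$ we have $\delta_f\le1/2$, so $h_f\ge x_f\exp(-2\delta_f)$. Also $L\cap L'\subseteq S\setminus\{e\}$, and the Cauchy–Schwarz inequality gives $2\sum_{f\in L\cap L'}\delta_f\le\sqrt{|S|}$. Since $L\cup L'$ is predictable,
$$\mathbf E[Z(L)Z(L')]\le3^{\sqrt{|S|}}\,x_e/x_S.$$
When $S=\{e\}$, this expectation is exactly one, so the covariance vanishes. Summing over $K$, $K'$ and $e$, we get
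$$\sum_e\frac{\operatorname{Var}U_e}{x_e}\le\Delta\le\frac\kappa2.$$

Finally, $\delta_e\le1$ and
$$U_e\le2\kappa x_e+\frac{(U_e-\mathbf EU_e)^2}{4\kappa x_e}.$$
Thus (7) and (8) give $1/4\le4\kappa D(\nu\|\mu_x)+1/8$. ∎

The next lemma applies this to a matrix of probabilities about which we know only truncated column averages.

**Lemma 3.2** *For every $0<\eta<1$ there is $T\ge1$ with the following property. Let $a\ge T$, $k$ and $l$ be integers, and let $\rho,z\in(0,1]$ satisfy*
$$\rho z\ge\eta,\qquad k\ge a^{17},\qquad l\rho^a\ge a^{17},\qquad kl(\rho z)^a\ge Ta^2.$$
*Let $x\in[0,1]^{k\times l}$ satisfy $\frac1k\sum_i\min\{x_{ij},z\}\ge\rho z$ for every $j$. If $\nu$ is supported on $k\times l$ binary matrices with no all-ones $a\times a$ submatrix, then*
$$D(\nu\|\mu_x)\ge\frac{\eta\,kl}{64a^2}.$$

**Proof.** Scaling each column down, choose $0\le y_{ij}\le\min\{1,x_{ij}/z\}$ with $\sum_iy_{ij}=\rho k$ for every $j$. For $\mathbf i=(i_1,\dots,i_a)\in[k]^a$ and $j\in[l]$, define the probability distribution
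$$P(\mathbf i,j)=\frac1l\prod_{b=1}^a\frac{y_{i_bj}}{\rho k}.$$
Draw $\mathbf i$ from its marginal, and then draw $j_1,\dots,j_a$ independently from $P(\cdot\mid\mathbf i)$. Each pair $(\mathbf i,j_b)$ has law $P$.

Call $\mathbf i$ *good* if $P(\mathbf i)\ge k^{-a}/4$. This has probability at least $3/4$, and for good $\mathbf i$,
$$P(j\mid\mathbf i)\le\frac4{l\rho^a}\prod_{b=1}^ay_{i_bj}.\tag{9}$$
Two given row indices coincide with probability at most $1/(\rho k)$. For good $\mathbf i$, two given column indices coincide with probability at most $4/(l\rho^a)$. Hence, if $T$ is large, with probability at least $1/2$ the tuple $\mathbf i$ is good and neither list has a repetition. Let $\pi$ be the law of $K=\{i_1,\dots,i_a\}\times\{j_1,\dots,j_a\}$ conditioned on this event.

Let $R$ be a rectangle, that is, a product set, with $u+1$ rows and $w+1$ columns. There are at most $a^{u+w+2}$ ways to assign its rows and columns to positions in the two lists. For each assignment, use the exact law $P$ for the rows and one column. Use (9) for the other $w$ columns, dropping the factors $y_{ij}\le1$ that lie outside $R$. We obtain
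$$\Pr\{R\subseteq K\}\le2a^{u+w+2}\,\frac{y_R}{l(\rho k)^{u+1}}\left(\frac4{l\rho^a}\right)^w.$$
Put $A=k/a$, $B=l\rho^a/a$ and $\kappa=2a^2/(\eta kl)$. Since $y_R\le x_Rz^{-(u+1)(w+1)}$,
$$\Pr\{R\subseteq K\}\le\kappa\,x_R\,(4/\eta)^{u+w}A^{-u}B^{-w}z^{-uw}.\tag{10}$$
The case $u=w=0$ is the first hypothesis of Lemma 3.1.

For the second hypothesis, fix $K'$ and sum (10) over the rectangles $R\subseteq K'$, which include all nonempty values of $K\cap K'$. We have
$$(u+1)(w+1)\binom a{u+1}\binom a{w+1}\le a^2\binom au\binom aw,\qquad3^{\sqrt{(u+1)(w+1)}}\le3\cdot2^{u+w}.$$
Moreover $ABz^a\ge T$, so $z^{-uw}\le(AB/T)^{uw/a}$. With $C=8/\eta$, it follows that
$$\frac\Delta\kappa\le3a^2\sum_{\substack{0\le u,w<a\\u+w\ge1}}\binom au\binom awC^{u+w}A^{-u(1-w/a)}B^{-w(1-u/a)}T^{-uw/a}.$$

If $\min\{u,w\}\le a/2$, then $u(1-w/a)+w(1-u/a)\ge(u+w)/4$. As $A,B\ge a^{16}$, the summand is then at most $(Ca^{-3})^{u+w}$. These terms contribute $O(1/a)$ to $\Delta/\kappa$.

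If $u,w>a/2$, the summand is at most $(4C^2T^{-1/4})^a$, which is at most $2^{-a}$ when $T\ge(8C^2)^4$. These terms contribute at most $3a^42^{-a}$.

Thus $\Delta\le\kappa/2$ for large $T$, and Lemma 3.1 applies. ∎

The third lemma finds a nearly independent block in any matrix with exchangeable rows and columns.

**Lemma 3.3** *Let $\nu$ be a law on $\mathcal A^{n\times m}$ that is invariant under row permutations and under column permutations, with $D(\nu\|p^{\otimes nm})=\phi nm$. Let $0<\delta<1$, and let $N,k,l$ be positive integers with $Nk\le\delta n$ and $Nl\le\delta m$. Then there are a $k\times l$ block $\Omega$ and an event of positive probability such that the conditional law $\nu'$ of the block, with one-entry marginals $\xi^e$, satisfies*
$$\sum_{e\in\Omega}D(\xi^e\|p)+\delta N\,D\Big(\nu'\,\Big\|\bigotimes_{e\in\Omega}\xi^e\Big)\le\frac{1+\delta}{(1-\delta)^2}\,\phi kl.\tag{11}$$

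**Proof.** Let $X$ have law $\nu$. For a position $e$ and a set $F$ of other positions, let
$$d(e\mid F)=\mathbf E\,D\big(\operatorname{law}(X_e\mid X_F)\,\|\,p\big).$$
By convexity, this is nondecreasing in $F$. If $R$ is an $i\times j$ rectangle containing $e$, then by invariance $d(e\mid R\setminus\{e\})$ depends only on $i$ and $j$. Call it $d_{i,j}$. It is nondecreasing in both indices.

The chain rule in lexicographic order gives
$$\phi nm\ge\sum_{i,j}d_{i,j}\ge(1-\delta)^2nm\,d_{Nk,Nl}.$$
Put $\phi'=\phi/(1-\delta)^2$, $d_b^-=d_{(b-1)k+1,(b-1)l+1}$ and $d_b^+=d_{bk,bl}$. Then
$$0\le d_1^-\le d_1^+\le d_2^-\le\dots\le d_N^+\le\phi',$$
so some $b$ has $d_b^+-d_b^-\le\phi'/N$.

Let $\Omega$ be the block formed by the last $k$ rows and last $l$ columns of $[bk]\times[bl]$. Let $F=([bk]\times[bl])\setminus\Omega$, and condition on $X_F$. For $e=(i,j)\in\Omega$, the set $F\cup\{e\}$ contains the rectangle $([(b-1)k]\cup\{i\})\times([(b-1)l]\cup\{j\})$. Therefore
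$$d_b^-\le d(e\mid F)\le d(e\mid F\cup\Omega_{<e})\le d_b^+,$$
where $\Omega_{<e}$ is the set of predecessors of $e$ in $\Omega$. Averaging over $X_F$, we get $\mathbf E\sum_eD(\xi^e\|p)\le\phi'kl$ and
$$\mathbf E\,D\Big(\nu'\,\Big\|\bigotimes_e\xi^e\Big)=\sum_{e\in\Omega}\big(d(e\mid F\cup\Omega_{<e})-d(e\mid F)\big)\le\frac{\phi'kl}N.$$
Some value of $X_F$ therefore satisfies (11). ∎

To combine the lemmas, define
$$J(s,z)=\inf\big\{\mathbf E\,D(\xi\|p):\ \mathbf E\min\{\xi_v,z\}\le s\text{ for all }v\in\mathcal B\big\}.$$
Here $\xi$ ranges over *random* probability vectors on $\mathcal A$, and $\inf\emptyset=\infty$.

**Proposition 3.1** *Assume (1) and fix $0<\eta<1$. There is $t_0$ such that, whenever $q\ge\eta$ and $t\ge t_0$,*
$$-\frac1{nm}\log\Pr\{W_{n,m}<a^2\}\ge\min\left\{\frac{t^3}{a^2},\ \Big(1-\frac4t\Big)J(q',z)\right\},$$
*where $q'=q\,t^{16/a}$ and $z=(a^{15}\min\{n,m\})^{-1/a}$.*

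**Proof.** By (2), we have $a,t\le\log_Qnm$. The assumption $q\ge\eta$ gives $a=\Theta(\log nm)$.

Let $\mathcal E$ be the event that no $a\times a$ submatrix is constant with value in $\mathcal B$. It contains $\{W_{n,m}<a^2\}$, so it suffices to bound $\phi=-(nm)^{-1}\log\Pr\{\mathcal E\}$ from below. The definition of $\mathcal E$ is invariant under transposition, so we may assume $n\le m$. Write $J=J(q',z)$, and suppose for a contradiction that
$$\phi<t^3/a^2\qquad\text{and}\qquad\phi<(1-4/t)J.$$

Apply Lemma 3.3 to the law of $M$ given $\mathcal E$, with
$$\delta=1/t,\qquad N=\lceil t^6\rceil,\qquad k=\lfloor n/(tN)\rfloor,\qquad l=\lfloor m/(tN)\rfloor.$$
By (1), we have $k\ge n/(4t^7)\ge a^{17}$ and $l\ge m/(4t^7)$. For large $t_0$, (11) gives
$$D\Big(\nu'\,\Big\|\bigotimes_e\xi^e\Big)\le\frac{2\phi kl}{t^5}\le\frac{2kl}{t^2a^2}.\tag{12}$$

Define the *cost* of column $j$ of $\Omega$ to be $\frac1k\sum_iD(\xi^{ij}\|p)$. Since $1-4\delta\le(1-\delta)^3/(1+\delta)$, (11) shows that the average cost is less than $(1-\delta)J$. By Markov's inequality, at least $l/t$ columns have cost less than $J$. By the definition of $J$, each such column has a symbol $v\in\mathcal B$ with
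$$\frac1k\sum_i\min\{\xi^{ij}_v,z\}>q'.$$
In particular, $\rho:=q'/z<1$. One symbol $v$ serves for $l_1\ge l/(tV)$ of these columns.

Keep these $l_1$ columns, replace each entry by the indicator that it equals $v$, and put $x_{ij}=\xi^{ij}_v$. This map sends $\bigotimes_e\xi^e$ to $\mu_x$. It sends $\nu'$ to a law on matrices with no all-ones $a\times a$ submatrix. For $t_0\ge16VT$, the remaining hypotheses of Lemma 3.2 hold, because $\rho z=q'\ge\eta$ and
$$kl_1(q')^a\ge\frac{nm}{16Vt^{15}}\cdot\frac{a^2t^{16}}{nm}\ge Ta^2,\qquad l_1\rho^a=a^{15}\,n\,l_1(q')^a\ge a^{17}.$$
By that lemma and data processing, the left side of (12) is at least $\eta kl/(64Vta^2)$. This contradicts (12) when $t_0>128V/\eta$. ∎

We can now prove Theorem 2.1. Suppose first that $a\ge\frac23\log_Qnm$. Then $q\ge p_{\max}^{3/2}$, so Proposition 3.1 applies. Also
$$z\ge a^{-15/a}p_{\max}^{3/4}\ge p_{\max}.$$
For large $t_0$ we have $q'\le p_{\max}Q^{-t/(2a)}$. Since $t/a\le1/2$, it follows that $p_{\max}-q'\ge c_1t/a$ for a constant $c_1>0$.

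Choose $v\in\mathcal B$ with $p_v=p_{\max}$. Every $\xi$ allowed in the definition of $J(q',z)$ satisfies
$$\mathbf E|\xi_v-p_v|\ge p_v-\mathbf E\min\{\xi_v,p_v\}\ge p_{\max}-q'.$$
The inequalities of Pinsker and Jensen give $J(q',z)\ge2c_1^2t^2/a^2$. The first assertion now follows from Proposition 3.1.

For smaller $a$, the event is contained in the corresponding event for $\lceil\frac23\log_Qnm\rceil$. We have just shown that the latter has probability $\exp(-\Omega(nm))$. This suffices, since $t\le\log_Qnm$.

The second assertion is the case $a=\lceil\sqrt{1-\varepsilon}\,\log_Qnm\rceil$, for which $t\ge(\varepsilon/2-o(1))\log_Qnm$. ∎

### 3.2 Proof of Theorem 2.2

We first show that the truncation in $J$ loses nothing when $z\ge\zeta(s)$.

**Lemma 3.4** *For $q_0<s<p_{\max}$ we have $I(s)=D(r(s)\|p)$. If $z\ge\zeta(s)$, then $J(s,z)\ge I(s)$.*

**Proof.** All $\lambda_v$ are nonnegative, and $\lambda_v>0$ implies $v\in\mathcal B$ and $r_v=s$. Since $\log(r_v/p_v)=\log\theta-\lambda_v$, every probability vector $\xi$ satisfies
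$$D(\xi\|p)=D(r\|p)+D(\xi\|r)+\sum_v\lambda_v(s-\xi_v).\tag{13}$$
This proves the first assertion.

The function $g(u)=\log(1-s+se^u)$ is convex and vanishes at $0$. Hence $g(\lambda_v)\le\zeta(s)\lambda_v\le z\lambda_v$. Given $\xi$, let $G=\{v:\lambda_v>0,\ \xi_v>z\}$. By the Gibbs variational inequality,
$$\sum_{v\in G}\lambda_v\xi_v-D(\xi\|r)\le\log\Big(1+\sum_{v\in G}s(e^{\lambda_v}-1)\Big)\le\sum_{v\in G}g(\lambda_v)\le z\sum_{v\in G}\lambda_v.$$
Thus $D(\xi\|r)\ge\sum_v\lambda_v(\xi_v-z)_+$, and (13) gives
$$D(\xi\|p)\ge I(s)+\sum_v\lambda_v\big(s-\min\{\xi_v,z\}\big).$$
Taking expectations proves the second assertion. ∎

Next we record how $I$ varies near $q$. Under the hypotheses of Theorem 2.2 we have $q_0<p_{\max}$, $a=\Theta(\log nm)$ and $t=O(a)$. Hence
$$h:=p_{\max}-q=\Theta(t/a).$$
The function $I$ is convex on $[q_0,p_{\max}]$, and
$$2(p_{\max}-s)^2\le I(s)\le C(p_{\max}-s)^2\tag{14}$$
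for a constant $C$. The first inequality is Pinsker's. For the second, let $\omega$ be uniform if $\mathcal B=\mathcal A$, and a point mass outside $\mathcal B$ otherwise. With $\beta=(p_{\max}-s)/(p_{\max}-q_0)$, the vector $\xi=(1-\beta)p+\beta\omega$ is allowed in the definition of $I(s)$, and $D(\xi\|p)\le\sum_v(\xi_v-p_v)^2/p_v=O(\beta^2)$.

By (14), $I$ is $O(h^2)$ on $[q-\eta h,q+\eta h]$. By convexity, it has Lipschitz constant $O(h)$ on the middle half of this interval. Since $I(q)=\Theta(h^2)$,
$$I(s)=I(q)\big(1+O(|s-q|\,a/t)\big)\qquad\text{for }|s-q|\le\eta h/2.\tag{15}$$

**Proof of (4):** Let $q''=q(e^3V)^{-1/a}$. Then $q-q''=O(1/a)$, so (15) applies to $q''$ when $t_0$ is large. Under the source $r(q'')$, the expected number of matching $a\times a$ submatrices is at most
$$\binom na\binom ma\big(V(q'')^a\big)^a\le\left(\frac{e^2nmV(q'')^a}{a^2}\right)^a=e^{-a}.$$
So this source gives the event $\{W_{n,m}<a^2\}$ probability at least $1-e^{-a}$. Data processing, applied to the indicator of the event, yields
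$$nm\,I(q'')\ge(1-e^{-a})\log\frac1{\Pr\{W_{n,m}<a^2\}}-\log2.$$
Together with (14) and (15), this proves (4).

**Proof of (5):** Let $q'$ and $z$ be as in Proposition 3.1. Then $q'-q=O((\log t)/a)=o(1)$. For large $t_0$, we have $q'<p_{\max}$ and (15) applies to $q'$. Also $z=\min\{n,m\}^{-1/a}-o(1)$, and $\zeta$ is uniformly continuous on $[q_0+\eta,p_{\max})$. The additional hypothesis therefore gives $z\ge\zeta(q')$. By Lemma 3.4 and (15),
$$J(q',z)\ge I(q')=I(q)\big(1+O((\log t)/t)\big).$$
Finally, $t^3/a^2\ge I(q)$ for large $t_0$, by (14). Proposition 3.1 and (4) now give (5). ∎

### 3.3 Proof of Corollary 2.1

Take $a=\lceil\sqrt{1-\varepsilon}\,\log_Qnm\rceil$, so that the event in (6) is $\{W_{n,m}<a^2\}$. Then $q\to s$, $t\to\infty$, and
$$\min\{n,m\}^{-1/a}\ge(nm)^{-1/(2a)}\to\sqrt s.$$
Theorem 2.2 applies with a small fixed $\eta$ and gives (6).

We turn to the conditional law $\nu$. Let $r=r(s)$, let $f$ be the law of one entry under $\nu$, and put
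$$\alpha=\frac{D(\nu\|r^{\otimes nm})}{nm},\qquad\beta=\sum_v\lambda_v(f_v-s).$$
For $\sigma\ge0$, let $p^\sigma$ be the source with $p_v^\sigma$ proportional to $r_ve^{(1+\sigma)\lambda_v}$, so that $p^0=p$. Construction (3), applied to $p^\sigma$ at level $s$, returns the same vector $r$, with $\lambda_v$ replaced by $(1+\sigma)\lambda_v$. As in (13),
$$\frac{D(\nu\|(p^\sigma)^{\otimes nm})}{nm}=D(r\|p^\sigma)+\alpha-(1+\sigma)\beta.$$
For $\sigma=0$, the left side is $D(r\|p)+o(1)$ by (6). Hence $\beta=\alpha+o(1)$.

For a small fixed $\sigma>0$, the strict inequalities $s<p_{\max}$ and $\zeta(s)<\sqrt s$ remain true for the source $p^\sigma$. Theorem 2.2 thus applies to that source with the same $a$. Since $\nu$ is supported on $\{W_{n,m}<a^2\}$, the left side is at least $D(r\|p^\sigma)-o(1)$. It follows that $\sigma\alpha\le o(1)$, and so $\alpha=o(1)$.

It remains to check the three cases. By strict convexity of the function $g$ in Lemma 3.4,
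$$\zeta(s)<g'(\lambda)=\frac{\theta p_{\max}}{1-s+\theta p_{\max}}.$$

In case (i), $\theta=(1-s)/(1-p_{\max})$, so $g'(\lambda)=p_{\max}$. This is at most $\sqrt s$ when $\varepsilon\le3/4$.

In case (ii), $\min_vr_v\le1/V<s$, so $\theta\min_vp_v\le1/V$. Hence $\theta p_{\max}\le1/V+1/\sqrt V<s+\sqrt s$, which gives $g'(\lambda)<\sqrt s$.

In case (iii), as $\varepsilon\to0$ we have $s\to p_{\max}>q_0$ and $\zeta(s)\to p_{\max}<\sqrt{p_{\max}}$. ∎
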